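# Type II Maximum Likelihood Priors under Unimodality Preserving Contaminations in Several Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger and Berliner found the Type II maximum likelihood (ML-II) prior among those ε-contaminations of a unimodal prior $\pi_0$ that remain unimodal, for a real parameter and a unimodal likelihood. We study the problem in $\mathbb R^p$, with $\pi_0$ positive and continuous, when unimodality means (i) star shaped level sets, or (ii) convex level sets.

In case (i) all ML-II priors are determined, for every positive integrable likelihood. For a spherical normal likelihood and $p\ge2$, however, the ML-II posterior collapses onto a line as the data move away from the prior.

In case (ii) the class of priors need not be convex, and two regimes are treated. In the first, $\|\theta\|^p\pi_0(\theta)$ is eventually nonincreasing along rays, and the likelihood lies between fixed envelopes, is centered far from the prior mode, and is narrow relative to the prior's contours. Every ML-II prior is then exactly flat on a ball about the center of the likelihood, agrees with $(1-\varepsilon)\pi_0$ above that height, and has convex hulls as its lower level sets. Its posterior is close to the flat prior posterior, and the sharp rate is found for the spherical normal model with $p\ge 2$. In the second regime $p\ge2$, ε is small, the likelihood is spherical normal, and $\pi_0$ is a strictly decreasing function of $\|\theta\|$. The ML-II prior is then found explicitly, and it has no flat part.

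*AMS subject classifications.* Primary 62F15; Secondary 62F35, 52A40.

*Key words and phrases.* Robust Bayes, ε-contamination, type II maximum likelihood, star unimodality, convex unimodality, prior-data conflict.

## Table of Contents

1. Introduction
2. Analysis for Star Unimodal Priors
3. Analysis for Convex Unimodal Priors
4. Conclusions

Appendix

References

## 1. Introduction

### 1.1 The Robust Bayesian Problem

Doubt about an elicited prior $\pi_0$ is often expressed through a class of priors $(1-\varepsilon)\pi_0+\varepsilon q$. A member of the class that maximizes the marginal density of the data is called an ML-II prior, after Good (1965). If $q$ is unrestricted, the best $q$ is a point mass, and the posterior overstates what is known about $\theta$.

Berger and Berliner (1983, 1986) removed this defect by requiring the contaminated prior to be unimodal. We call their work BB and use the numbering of the 1983 report. Their main result, Theorem 3.1, assumes a real parameter and a positive likelihood that is strictly monotone on each side of its mode. It states that the ML-II prior is constant on one interval and equals $(1-\varepsilon)\pi_0$ elsewhere. They also argued that the ML-II posterior should typically approach the flat prior posterior when data and prior conflict (their (3.20)), and they gave the expansions for the normal case (their Theorem 3.2).

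The present paper asks what becomes of these results for a vector parameter and a likelihood of general shape.

### 1.2 Classes of Priors

Throughout, $\Theta=\mathbb R^p$, $\pi_0$ is a positive continuous density with mode $0$, $0<\varepsilon<1$, and $\varepsilon'\ge0$. Put
$$g=(1-\varepsilon)\pi_0,\qquad M=(1+\varepsilon')\pi_0(0).$$
A function is *star unimodal* if it is nonincreasing along each ray from $0$. It is *convex unimodal* if each nonempty set $\{\pi>t\}$ is convex and contains $0$ (see Dharmadhikari and Joag-Dev (1988)). We consider
$$\Gamma_s=\{\text{star unimodal densities }\pi:\ g\le\pi\le M\},$$
$$\Gamma_c=\{\text{convex unimodal densities }\pi:\ g\le\pi\le M\},$$
assuming in each case that $\pi_0$ has the shape in question. For $p=1$ both are the class of BB.

### 1.3 Earlier Work and Summary of Results

Sivaganesan (1989) studied the range of the posterior mean over the one-dimensional class of BB. Sivaganesan and Berger (1989) placed the shape restriction on $q$ instead of on $\pi$. Multivariate shape restrictions have been handled through mixtures of uniform distributions by Liseo, Petrella and Salinetti (1993), Bose (1994), and Lam, Liu and Zhang (2021). Lam, Liu and Singham (2024) treat shape constrained problems by sampling and linear programming.

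Maximization over monotone functions of one variable is the subject of "ironing" in economics (Myerson (1981)). Nöldeke and Samuelson (2007) solve such problems one level at a time, and Yang and Zentefis (2024) treat monotone functions lying between two bounds. Augias (2026) gives recent extensions and references.

Section 2 applies the level-by-level idea on each ray, and no novelty is claimed for that idea. The outcome, Theorem 2.1, contains the theorem of BB for $\Theta=\mathbb R$ and covers every dimension and every positive integrable likelihood. Theorem 2.2 then shows that, for a normal likelihood and $p\ge2$, the star unimodal class loses the robustness that motivated BB.

Section 3, the main part of the paper, concerns $\Gamma_c$. A mixture of two of its members need not belong to it when $p\ge2$, so the methods above do not apply, and we know of no earlier results on its ML-II prior.

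- Theorem 3.1 shows that a flat region, and robustness, reappear in every dimension. It assumes a tail condition on $\pi_0$ and a likelihood that lies between fixed envelopes, is remote, and is relatively narrow.
- Theorem 3.2 gives the exact solution for small ε, a spherical prior and a normal likelihood, when $p\ge2$.
- Theorem 3.3 gives the sharp rate of approach to the flat prior posterior in the spherical normal model, when $p\ge2$.

### 1.4 Useful Formulas and Notation

Write $f(\theta)$ for the likelihood, $F(A)=\int_Af$, $m(\pi)=\int f\pi$, and $\hat m$ for the supremum of $m$ over the class under discussion. Lebesgue measure is $|A|$, the closed ball with center $\theta$ and radius $\rho$ is $B(\theta,\rho)$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. The standard normal density and c.d.f. are $\phi$ and $\Phi$. Equalities of densities and of level sets are understood up to null sets.

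Let $K_t=\{g>t\}$. If $C_t=\{\pi>t\}$, then
$$\int\pi=\int_0^M|C_t|\,dt,\qquad m(\pi)=\int_0^MF(C_t)\,dt. \tag{1.1}$$

Conversely, let $C_t\supseteq K_t$, $0<t<M$, be a nonincreasing family of convex sets, each empty or containing $0$. Then $\pi=\int_0^M1_{C_t}\,dt$ is convex unimodal, lies between $g$ and $M$, and satisfies (1.1). Call it a *subprior* if $\int\pi\le1$. In that case $\pi(\theta/\kappa)$ belongs to $\Gamma_c$ for some $\kappa\ge1$, and it dominates $\pi$. Hence, for the class $\Gamma_c$,
$$m(\pi)\le\hat m\quad\text{for every subprior }\pi. \tag{1.2}$$

We use three standard facts from convex geometry (see Schneider (2014)): Blaschke's selection theorem, Cauchy's projection formula, and the convexity of the Schwarz symmetral of a convex body. The symmetral is formed by replacing each section perpendicular to an axis by the centered ball of equal volume.

## 2. Analysis for Star Unimodal Priors

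### 2.1 Preliminaries and Notation

Assume only that $f\ge0$ and that
$$\lambda_0=\inf\Big\{\lambda\ge0:\int(f-\lambda)_+<\infty\Big\}$$
is finite. Let $u$ denote a unit vector and $du$ surface measure (counting measure if $p=1$). Put
$$H_\lambda(u,s)=\int_0^s\big(f(vu)-\lambda\big)v^{p-1}dv,\qquad k_t(u)=\sup\{s:g(su)>t\},$$
with $\sup\emptyset=0$. For almost every $u$ and all $\lambda>\lambda_0$, the function $H_\lambda(u,\cdot)$ is continuous and tends to $-\infty$. Let $\rho^-_\lambda(t,u)$ and $\rho^+_\lambda(t,u)$ be its smallest and largest maximizers on $[k_t(u),\infty)$.

Both maximizers are nondecreasing functions of the left endpoint, hence nonincreasing in $t$. So
$$\pi^\pm_\lambda(su)=\big|\{t\in(0,M):\rho_\lambda^\pm(t,u)>s\}\big| \tag{2.1}$$
defines two star unimodal functions between $g$ and $M$. Let $n^\pm(\lambda)$ be their integrals.

**Lemma 2.1.**

(a) Let $O(u)=\{s>0:H_\lambda(u,v)>H_\lambda(u,s)\text{ for some }v>s\}$. Off $O(u)$, $\pi^-_\lambda(su)=g(su)$. On a component $(s_1,s_2)$ of $O(u)$, $\pi_\lambda^-(su)=g(s_1u)$, unless $s_1=0$ and $\max_sH_\lambda(u,s)>0$, in which case $\pi^-_\lambda(su)=M$.

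(b) Suppose that, for each $u$ in a set of positive measure, $f(su)>\lambda_0$ for all large $s$. Then some $\lambda>\lambda_0$ satisfies
$$n^-(\lambda)\le1\le n^+(\lambda). \tag{2.2}$$

The hypothesis of (b) holds for every positive integrable $f$, since then $\lambda_0=0$. The set in (a) is that of F. Riesz's rising sun lemma.

*Proof.* (a) If $s>0$ is not in $O(u)$, then $\rho^-_\lambda>s$ exactly when $k_t>s$, that is, when $t<g(su)$.

Now let $s\in(s_1,s_2)$. No maximizer lies in $O(u)$, so $k_t>s_1$ implies $\rho^-_\lambda\ge s_2$. Outside the exceptional case, $H_\lambda(u,s_1)\ge H_\lambda(u,v)$ for all $v>s_1$, so $k_t\le s_1$ implies $\rho_\lambda^-\le s_1$. In the exceptional case $\rho_\lambda^-\ge s_2$ for every $t$. Apply (2.1).

(b) Fix $\lambda'>\lambda_0$. For $\lambda>\lambda'$, the inequality $H_\lambda(u,\rho^+_\lambda)\ge H_\lambda(u,k_t)$ gives
$$(\lambda-\lambda')\frac{(\rho_\lambda^+)^p-k_t^p}{p}\le\int_0^\infty(f(vu)-\lambda')_+v^{p-1}dv.$$
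Thus $n^+(\lambda)\le1-\varepsilon+M(\lambda-\lambda')^{-1}\int(f-\lambda')_+$. This is finite, and it is below $1$ for large $\lambda$.

Since $H_{\lambda'}-H_\lambda$ is strictly increasing in $s$, $\rho^-_\lambda$ is nonincreasing in $\lambda$. By continuity of $H$, each finite one-sided limit of $\rho^-_\lambda$ is a maximizer for the limiting value of $\lambda$.

For $u$ as in the hypothesis and small $t$, $H_{\lambda_0}(u,\cdot)$ is strictly increasing on $[k_t,\infty)$. Hence $\rho_\lambda^-\uparrow\infty$, and so $n^-(\lambda)\uparrow\infty$, as $\lambda\downarrow\lambda_0$. Therefore $\hat\lambda=\inf\{\lambda:n^-(\lambda)\le1\}$ lies in $(\lambda_0,\infty)$. Taking limits from the right and from the left gives $n^-(\hat\lambda)\le1\le n^+(\hat\lambda)$. ||

### 2.2 The ML-II Prior

**Theorem 2.1.** Let $\lambda>\lambda_0$ satisfy (2.2). A prior $\pi\in\Gamma_s$ is ML-II if and only if, for almost every $(t,u)$, the number $\rho(t,u)=\sup\{s:\pi(su)>t\}$ maximizes $H_\lambda(u,\cdot)$ on $[k_t(u),\infty)$. Every ML-II prior lies between $\pi^-_\lambda$ and $\pi^+_\lambda$, and a mixture of these two functions having mass one is an ML-II prior.

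*Proof.* If $\pi$ is integrable, star unimodal, and between $g$ and $M$, then $\rho\ge k_t$ and
$$\int\pi(f-\lambda)=\int\!\!\int_0^MH_\lambda(u,\rho(t,u))\,dt\,du.$$
Such a $\pi$ therefore maximizes the left side exactly when the stated condition holds. In particular $\pi^-_\lambda$ and $\pi^+_\lambda$ maximize it, and by linearity so do their mixtures. By (2.2) one mixture belongs to $\Gamma_s$. On $\Gamma_s$ the left side equals $m(\pi)-\lambda$, and the result follows. ||

Suppose, for example, that $f$ is continuous and that on each ray it is strictly increasing and then strictly decreasing (the first part may be absent). On a ray where $f\le\lambda$ throughout, an ML-II prior $\hat\pi$ equals $g$. On any other ray let $s_2$ be the last point at which $f=\lambda$. Then $\hat\pi=g$ except on one interval:

*Case 1:* If $H_\lambda(u,s_2)<0$, then $\hat\pi=g(s_1u)$ on $(s_1,s_2)$, where $s_1<s_2$ solves $H_\lambda(u,s_1)=H_\lambda(u,s_2)$.

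*Case 2:* If $H_\lambda(u,s_2)=0$, then $\hat\pi$ is a constant in $[g(0),M]$ on $(0,s_2)$.

*Case 3:* If $H_\lambda(u,s_2)>0$, then $\hat\pi=M$ on $(0,s_2)$.

*Comment.* For $p=1$, Cases 1, 2 and 3 of BB arise when one ray is in the case with the same number and the other ray is unchanged. Their Case 4 arises when both rays are in Case 3.

### 2.3 The ML-II Posterior and Robustness

**Theorem 2.2.** Let $p\ge2$, let $f$ be the $\mathcal N_p(x,I)$ density, and let $D=\|x\|\to\infty$. For the class $\Gamma_s$,
$$\hat m\sim p\,\varepsilon\,\phi(0)^{p-1}/D,$$
and under any ML-II posterior the distance from $\theta$ to the line $\mathbb Rx$ tends to zero in probability.

*Proof.* Let $y(u)$ be the distance from $x$ to the line $\mathbb Ru$. Let $U$ be the set of directions whose rays meet $B(x,\sqrt D)$. The complement of this ball contributes at most $e^{-D/2}$ to $m(\pi)$.

For $\pi\in\Gamma_s$ put $\mu(u)=\int_0^\infty\pi(su)s^{p-1}ds$. The measure of $U$ tends to zero, so $\int_U\mu\le\varepsilon+o(1)$. Monotonicity gives $\pi(su)s^p\le p\mu(u)$. Hence the part of $B(x,\sqrt D)$ with directions in $U'\subseteq U$ contributes at most
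$$\frac{p\,\phi(0)^{p-1}}{D-\sqrt D}\int_{U'}\mu(u)e^{-y(u)^2/2}\,du \tag{2.3}$$
to $m(\pi)$. Taking $U'=U$ gives the upper bound for $\hat m$.

For the lower bound, let $U_\delta=\{u\in U:y(u)<\delta\}$. Raise $g$ to $M$ on $\{su:s<D+\sqrt D,\ u\in U_\delta\}$, choosing $\delta$ so that the mass is one. The measure of $U_\delta$ is then asymptotic to $p\varepsilon/(MD^p)$, so $\delta^{p-1}=O(1/D)$ and $\delta\to0$. Integration along the rays gives $m\ge(1-o(1))p\varepsilon\phi(0)^{p-1}/D$.

For an ML-II prior, (2.3) now forces $\int_{U\cap\{y>\eta\}}\mu\to0$ for each $\eta>0$. By (2.3) again, these directions have vanishing posterior probability. A point of $B(x,\sqrt D)$ with $y(u)\le\eta$ is within $2\eta$ of $\mathbb Rx$. ||

The trouble is that $\Gamma_s$ admits a thin needle aimed at the data. Convex level sets rule this out.

## 3. Analysis for Convex Unimodal Priors

In this section $f$ is integrable and is scaled so that $\int f=1$. Thus $f$ is also the posterior density for the flat prior. Readers who want only the statements need just (3.1)–(3.3) from Section 3.1, together with the two paragraphs that contain them and the constant $D_0$ of Lemma 3.2.

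### 3.1 Preliminaries and Notation

We impose on $\pi_0$ the tail condition that, for some $R_0$,
$$s^p\pi_0(su)\ \text{ is nonincreasing in }s\ge R_0,\text{ for every unit vector }u. \tag{3.1}$$
Positive log-concave densities and multivariate $t$ densities satisfy it. The likelihood is to have a center $x\in\mathbb R^p$ and a scale $\sigma>0$, in the sense that
$$h_1(\|\theta-x\|/\sigma)\le\sigma^pf(\theta)\le h_2(\|\theta-x\|/\sigma). \tag{3.2}$$
Here $h_1,h_2$ are fixed positive nonincreasing functions on $[0,\infty)$ with $\int_0^\infty s^{p-1}h_2(s)\,ds<\infty$. Between these envelopes $f$ is arbitrary; in particular it may have many modes.

For $0<t<g(0)$ put
$$v_t(\theta)=|\operatorname{conv}(K_t\cup\{\theta\})|,\qquad a_t(\theta)=v_t(\theta)-|K_t|.$$
Define $T=T(x)$ by
$$V(T)=\varepsilon,\qquad\text{where } V(t)=\int_0^ta_s(x)\,ds. \tag{3.3}$$
Let $\pi_x$ be the prior with level sets $\operatorname{conv}(K_t\cup\{x\})$ for $t<T$ and $K_t$ for $t\ge T$. Let $r=r(x)$ be the distance from $0$ to the complement of $K_T$.

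The function $a_t$ goes back to Fáry and Rédei (1950), and its sublevel sets are the illumination bodies of Werner (1994). With $\nu$ the outer normal,
$$a_t(\theta)=\frac1p\int_{\partial K_t}\langle\theta-z,\nu(z)\rangle_+\,dS(z).$$
(For a polytope, add the pyramids over the facets visible from $\theta$; then approximate.) Put
$$b_t(\theta)=\frac1p\int_{\partial K_t}\langle\theta,\nu(z)\rangle_+\,dS(z).$$
By Cauchy's formula, $b_t(\theta)$ is $\|\theta\|/p$ times the $(p-1)$-volume of the projection of $K_t$ on $\theta^\perp$. So $b_t$ is a norm, and it is nonincreasing in $t$. Since $\langle z,\nu\rangle\ge0$ and $p^{-1}\int\langle z,\nu\rangle\,dS=|K_t|$,
$$a_t\le b_t\le v_t. \tag{3.4}$$
Finally let $N(t)=\int_0^t|K_s|\,ds$, which is at most $1-\varepsilon$ and tends to $0$ with $t$.

**Lemma 3.1.** For every integrable $f$, an ML-II prior exists in $\Gamma_c$.

*Proof.* Take a maximizing sequence. For $t<g(0)$ its level sets at $t$ are convex, contain $K_t$, and have volume at most $1/t$. They are therefore uniformly bounded, and so are the higher level sets. Blaschke's theorem, applied at all rational levels, gives a subsequence that converges almost everywhere to a subprior. Since $\pi f\le Mf$, the limit attains $\hat m$. Dilate it as in Section 1.4. ||

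**Lemma 3.2.** Assume (3.1), and let $A=1+(2p/\varepsilon)^p$. There are positive constants $t_0,c,D_0$, depending only on $\pi_0$ and $\varepsilon$, with the following properties.

(a) If $0<s\le t\le t_0$, then $K_s\subseteq(t/s)^{1/p}K_t$. Consequently $t|K_t|$, $tv_t(\theta)$ and $t^{1-1/p}b_t(\theta)$ are nondecreasing on $(0,t_0]$.

(b) If $\|x\|\ge D_0$, then (3.3) has a unique solution, $AT\le t_0$, and
$$\varepsilon/(2p)\le Ta_T(x)\le Tv_T(x)\le1.$$
Moreover $T\to0$ and $r\to\infty$ as $\|x\|\to\infty$.

(c) Let $\|x\|\ge D_0$ and $Z=B(x,cT^{-1/p})$. Every $\pi\in\Gamma_c$ is at most $AT$ on $Z$. Also $a_t(\theta)\ge\varepsilon/(4pAT)$ for $\theta\in Z$ and $T/2\le t\le AT$.

*Proof.* (a) Take $t_0$ below the minimum of $g$ on $B(0,R_0)$. Let $\theta\in K_s$ and $\kappa=(t/s)^{1/p}$. Either $\|\theta/\kappa\|\le R_0$, or (3.1) gives $g(\theta/\kappa)\ge\kappa^pg(\theta)>t$. In both cases $\theta/\kappa\in K_t$. The consequences follow by scaling, using $\operatorname{conv}(\kappa K_t\cup\{\theta\})\subseteq\kappa\operatorname{conv}(K_t\cup\{\theta\})$.

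(b) By (a) and (3.4), for $t\le t_0$,
$$tb_t(x)-N(t)\le V(t)\le p\,t\,b_t(x).$$
The function $V$ is continuous, and it is strictly increasing once it is positive. For fixed $t$, the left side above tends to infinity with $\|x\|$. So $T$ exists uniquely for large $\|x\|$ and tends to zero, whence $r\to\infty$.

Choose $D_0$ so that $AT\le t_0$ and $N(T)\le\varepsilon/(8pA)$ whenever $\|x\|\ge D_0$. Then $Tb_T(x)\ge\varepsilon/p$, and so $Ta_T(x)\ge\varepsilon/p-N(T)\ge\varepsilon/(2p)$. Also $Tv_T(x)\le\int_0^Tv_s(x)\,ds=\varepsilon+N(T)\le1$.

(c) By (a), $b_T(\theta)\le c_1T^{-(1-1/p)}\|\theta\|$ for a constant $c_1$. With $c=\varepsilon/(2pc_1)$, the triangle inequality gives $Tb_T\ge\varepsilon/(2p)$ on $Z$. If $\pi(\theta)>AT$ at some $\theta\in Z$, then
$$1\ge ATv_{AT}(\theta)\ge ATb_{AT}(\theta)\ge A^{1/p}Tb_T(\theta)>1,$$
which is absurd. Finally, for $\theta\in Z$ and $T/2\le t\le AT$,
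$$a_t(\theta)\ge b_{AT}(\theta)-|K_{T/2}|\ge\frac{b_T(\theta)}{A}-\frac{2N(T)}T\ge\frac{\varepsilon}{4pAT}.\quad||$$

**Lemma 3.3.** Assume (3.1). Consider a sequence of likelihoods satisfying (3.2), with $\|x\|\ge D_0$ and $\sigma/r\to0$. Put $\eta=(\sigma/r)^{1/2}$, $B=B(x,\eta r)$, and $a=a_T(x)$.

(a) $F(B)\to1$, $T|B|\to0$, and $\sup_{\theta\notin Z}f(\theta)=o(T)$.

(b) If $t\le AT$ and a convex set $C\supseteq K_t$ meets $B$, then $|\operatorname{conv}(K_t\cup B)|\le(1+o(1))|C|$, uniformly in $t$ and $C$.

(c) $V(t)\to\varepsilon$ if and only if $t\sim T$. In that case $|K_t|=|K_T|+o(a)$, $v_t(x)=v_T(x)+o(a)$, and eventually $K_t\cap B=\emptyset$.

(d) If a convex set $C$ omits a point of $B(x,R\sigma)$, then $F(C)\le1-\omega_ph_1(R+2)$.

*Proof.* (a) The first two claims follow from $\eta r/\sigma\to\infty$ and $\omega_pr^p\le|K_T|\le1/T$. Off $Z$ we have $f\le c^{-p}Tw^ph_2(w)$, where $w=cT^{-1/p}/\sigma\ge c\,\omega_p^{1/p}r/\sigma\to\infty$. Monotonicity and integrability of $h_2$ give $w^ph_2(w)\to0$.

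(b) By Lemma 3.2(a), $C$ contains the open ball of radius $A^{-1/p}r$ about $0$. Hence
$$K_t\cup B\subseteq C+B(0,2\eta r)\subseteq(1+3A^{1/p}\eta)\,C.$$

(c) By Lemma 3.2(a) and (b), for $t\le t_0$ the quantities $|K_t|$ and $v_t(x)$ differ from their values at $T$ by at most $|T/t-1|/T$. Also $\varepsilon/(2p)\le Ta\le1$. So $a/2\le a_t(x)\le2a$ when $t/T$ lies in a fixed neighborhood of $1$. As $V$ is monotone, this gives all but the last claim. If $K_t$ met $B$, then (b) would give $a_t(x)=o(a)$, a contradiction.

(d) There is an open half-space, disjoint from $C$, whose boundary passes through the omitted point. It contains an open ball of radius $\sigma$ lying inside $B(x,(R+2)\sigma)$. Apply (3.2). ||

### 3.2 The ML-II Prior

**Theorem 3.1.** Let $p\ge1$, let $\pi_0$ be convex unimodal and satisfy (3.1), and fix $h_1,h_2$ and $R,\delta>0$. There is an $\eta_0>0$ such that the following holds whenever $f$ satisfies (3.2) with $\|x\|\ge D_0$ and $\sigma\le\eta_0r(x)$. For each ML-II prior $\hat\pi$ in $\Gamma_c$, with level sets $C_t=\{\hat\pi>t\}$, there is a height $\hat t$ with $|\hat t/T-1|\le\delta$ such that:

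(i) $\hat\pi=g$ on $K_{\hat t}$, $\ \hat\pi\le\hat t$ off $K_{\hat t}$, and $\hat\pi=\hat t$ on $B(x,R\sigma)$;

(ii) for almost every $t<\hat t$,
$$C_t=\operatorname{conv}\big(K_t\cup(C_t\cap L)\big),\qquad L=\{f\ge T/2\};$$

(iii) each of $\int|\hat\pi-\pi_x|$, $\ |\hat m/T-1|$, and $\int|\hat\pi(\theta|x)-f(\theta)|\,d\theta$ is at most $\delta$.

*Proof.* It suffices to show that the conclusions hold eventually along every sequence as in Lemma 3.3, whose notation we keep.

*Step 1: the value of $\hat m$.* Let $t_1=\sup_B\hat\pi$. Every $C_s$ with $s<t_1$ meets $B$. For $t=\min(t_1,AT)$, Lemma 3.3(b) gives
$$V(t)+N(t)\le(1+o(1))\int_0^t|C_s|\,ds\le\varepsilon+N(t)+o(1).$$
By Lemma 3.3(c), $t_1\le(1+o(1))T$. By Lemmas 3.2(c) and 3.3(a),
$$\int_{B^c}\hat\pi f\le AT\,F(B^c)+\sup_{Z^c}f=o(T). \tag{3.5}$$
Thus $\hat m\le t_1+o(T)$.

Now take $t'\le T$, and use the sets $\operatorname{conv}(K_t\cup B)$ for $t<t'$ and $K_t$ for $t\ge t'$. By Lemma 3.3(b) with $C=\operatorname{conv}(K_t\cup\{x\})$, the total mass is at most $1-\varepsilon+V(t')+o(1)$. So we obtain a subprior for some $t'\sim T$, and (1.2) gives $\hat m\ge t'F(B)$.

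It follows that $\hat m\sim t_1\sim T$ and
$$\int_0^{t_1}F(B\setminus C_t)\,dt=\int_B(t_1-\hat\pi)f=o(T). \tag{3.6}$$
Together with (3.5), this gives $\int|\hat\pi/T-1|f\to0$. The last two assertions of (iii) follow.

*Step 2: an efficient level.* The integrand on the left of (3.6) is nondecreasing in $t$. Hence there is $t_2<t_1$ with $t_2\sim T$ and $F(C_{t_2})\to1$. By Lemma 3.3(d), eventually $C_{t_2}\supseteq B(x,R\sigma)$. In particular $C_t\supseteq\operatorname{conv}(K_t\cup\{x\})$ for $t\le t_2$. The mass constraint reads
$$\int_0^{t_2}\big(|C_t|-v_t(x)\big)dt+\int_{t_2}^M|C_t\setminus K_t|\,dt=\varepsilon-V(t_2)=o(1),$$
with nonnegative integrands. This proves $\int|\hat\pi-\pi_x|\to0$, and completes (iii).

Average the first integrand over an interval ending at $t_2$ whose length, divided by $T$, tends to zero slowly enough. We find $t_3<t_2$ with $t_3\sim T$ and $|C_{t_3}|\le v_{t_3}(x)+o(1/T)$. By Lemma 3.3(c),
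$$F(C_{t_3})\to1,\qquad|C_{t_3}|\le|K_T|+(1+o(1))a. \tag{3.7}$$

*Step 3: an exchange inequality.* Let $\bar t>t_3$ with $\bar t\sim T$. Let $C'_t$ be a nonincreasing family of convex sets such that $K_t\subseteq C_t'\subseteq C_t$, $\ C'_t=K_t$ for $t\ge\bar t$, and $F(C'_{t_3})\to1$. Put
$$\Delta=\int_0^M|C_t\setminus C'_t|\,dt,\qquad\Delta_f=\int_0^MF(C_t\setminus C'_t)\,dt.$$
We claim that, for each fixed $\gamma\in(0,1)$,
$$\Delta_f\ge(\gamma-o(1))\,\Delta/a. \tag{3.8}$$

By Lemma 3.3(d), eventually $x\in C'_{t_3}$. Hence $\Delta\le\varepsilon-V(t_3)=o(1)$, and $d=\gamma\Delta/a$ is $o(T)$. Insert a layer of thickness $d$ at the level $t_3$, by setting
$$C''_t=\begin{cases}C'_t,&t<t_3,\\ C'_{t_3},&t_3\le t<t_3+d,\\ C'_{t-d},&t_3+d\le t<\bar t+d,\\ K_t,&t\ge\bar t+d.\end{cases}$$
These sets are convex, nonincreasing in $t$, and contain $K_t$. By (3.7) and Lemma 3.3(c), passing from $C'$ to $C''$ adds mass
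$$d\,|C'_{t_3}|-\int_{\bar t}^{\bar t+d}|K_t|\,dt\le(1+o(1))\,da,$$
which is eventually at most $\Delta$. So $C''$ defines a subprior. Since $K_{\bar t}$ misses $B$, the same passage increases $m$ by
$$d\,F(C'_{t_3})-\int_{\bar t}^{\bar t+d}F(K_t)\,dt=(1-o(1))\,d.$$
By (1.2) this gain is at most $\Delta_f$, which proves (3.8).

*Step 4: proof of (i).* Let $\hat t$ be the infimum of $\hat\pi$ over $B(x,R\sigma)$. Then $t_2\le\hat t\le t_1$, so $\hat t\sim T$. Apply Step 3 with $\bar t=\hat t$ and $C'_t=C_t$ for $t<\hat t$. Put $\zeta=\omega_ph_1(R+2)$, which lies in $(0,1)$. We show that, uniformly in $t>\hat t$,
$$F(C_t\setminus K_t)\le(1-\zeta+o(1))\,|C_t\setminus K_t|/a. \tag{3.9}$$

Suppose first that $C_t$ meets $B$. Then $\hat t<t<t_1$, and Lemma 3.3(b) and (c) give $|C_t\setminus K_t|\ge(1-o(1))a$. Since $C_t$ omits a point of $B(x,R\sigma)$, Lemma 3.3(d) gives $F(C_t)\le1-\zeta$. So (3.9) holds.

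Suppose next that $C_t$ misses $B$. Then
$$F(C_t\setminus K_t)\le F(C_t\cap Z)+o(T)\,|C_t\setminus K_t|.$$
If $C_t\cap Z$ is nonempty, Lemma 3.2(c) gives $t<AT$ and $|C_t\setminus K_t|\ge\varepsilon/(4pAT)$, while $F(C_t\cap Z)\le F(B^c)=o(1)$. Whether or not it is empty, therefore, $F(C_t\setminus K_t)\le o(T)|C_t\setminus K_t|$. Since $T\le1/a$, (3.9) holds again.

Integrating (3.9) gives $\Delta_f\le(1-\zeta+o(1))\Delta/a$. Comparison with (3.8) for some $\gamma>1-\zeta$ shows that eventually $\Delta=0$. That is,
$$\hat\pi=\max\{g,\min(\hat\pi,\hat t)\}.$$
On $B(x,R\sigma)$ we have $\hat\pi\ge\hat t$ by definition, and $g\le\hat t$ by Lemma 3.3(c). This proves (i).

*Step 5: proof of (ii).* Apply Step 3 with $\bar t=\hat t$ and $C'_t=\operatorname{conv}(K_t\cup(C_t\cap L))$ for $t<\hat t$. This is permitted because
$$F(C'_{t_3})\ge F(C_{t_3})-F(B^c)-T|B|/2\to1.$$
By (i), nothing is removed at levels above $\hat t$. At lower levels only points with $f<T/2$ are removed. So $\Delta_f\le T\Delta/2\le\Delta/(2a)$. By (3.8) with $\gamma=3/4$, eventually $\Delta=0$. ||

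*Comments:* 1. Parts (i) and (ii) are exact statements, and they are the multivariate counterpart of Case 1 of BB. The flat interval is replaced by a flat region about $x$, joined to $g$ by convex hulls.

2. The condition $\sigma\le\eta_0r(x)$ covers two situations. One is growing conflict, with $\sigma$ fixed and $\|x\|\to\infty$. The other is a growing sample, with $\|x\|\ge D_0$ and $\sigma\to0$.

### 3.3 The ML-II Posterior and Robustness

**Corollary 3.1.** Let $\pi_0$ be convex unimodal and satisfy (3.1). Let $f(x|\theta)=h(x-\theta)$, where the density $h$ is bounded away from zero on compact sets and has a bounded, integrable, radially nonincreasing majorant. Then, for the class $\Gamma_c$ and any choice of ML-II priors,
$$\int|\hat\pi(\theta|x)-h(x-\theta)|\,d\theta\to0\qquad\text{as }\|x\|\to\infty.$$

*Proof.* Condition (3.2) holds with $\sigma=1$, and $r(x)\to\infty$. Apply Theorem 3.1(iii). ||

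This establishes the limit (3.20) of BB under explicit conditions, in every dimension, and without unimodality of $h$. By Theorem 2.2 the same statement is false for $\Gamma_s$ when $p\ge2$.

### 3.4 The Normal Distribution

From now on $p\ge2$, $f$ is the $\mathcal N_p(x,I)$ density, and $x=De$ with $\|e\|=1$ and $D>0$. Write $z=\langle\theta,e\rangle$, and let $y$ be the distance from $\theta$ to the axis $\mathbb Re$. The prior $\pi_0$ will be spherical, so that $K_t$ is a ball, whose radius we call $\rho_t$. On each section $z=$ constant, $f$ is strictly decreasing in $y$. Hence Schwarz symmetrization about the axis increases $F(C)$ strictly, unless the convex body $C$ is already a body of revolution about that axis.

#### 3.4.1 The ML-II Prior for Small Contaminations

For $\xi\ge\rho$ let $I(\rho,\xi)=\operatorname{conv}(B(0,\rho)\cup\{\xi e\})$, a ball with a conical cap. For $\xi>0$ define
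$$\Psi(\rho,\xi)=E\exp\Big\{-\tfrac12\Big[(\xi-D)^2+(\xi^2-\rho^2)\big(U^2-2U(1-D/\xi)\big)\Big]\Big\},$$
where $U$ has the Beta$(p-1,2)$ distribution.

At $(D,D)$ we have $\partial_\rho\Psi=-\partial_\xi\Psi=D\,EU^2>0$. So near that point $\Psi$ is strictly increasing in $\rho$ and strictly decreasing in $\xi$. Also $\Psi(\rho,\rho)=e^{-(\rho-D)^2/2}$. It follows that, for small $w>0$ and $|\rho-D|<w$, the equation
$$\Psi(\rho,\xi)=e^{-w^2/2} \tag{3.10}$$
has exactly one root $\xi_w(\rho)$ in $(\rho,D+w)$. For all other $\rho\ge0$ put $\xi_w(\rho)=\rho$. The function $\xi_w(\rho)$ is jointly continuous and strictly increasing in $\rho$. It is strictly increasing in $w$ where $|\rho-D|<w$.

**Lemma 3.4.** There is $w_0=w_0(p,D)>0$ with the following property. For $0<w<w_0$, $\rho\ge0$, and $\lambda=\phi(0)^pe^{-w^2/2}$, the set $I(\rho,\xi_w(\rho))$ maximizes $J(C)=\int_C(f-\lambda)$ over bounded convex sets $C\supseteq B(0,\rho)$. The maximizer is unique up to null sets.

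The proof is in the Appendix.

**Theorem 3.2.** Let $p\ge2$, let $f$ be the $\mathcal N_p(x,I)$ density with $x\ne0$, and let $\pi_0(\theta)=G(\|\theta\|)$ with $G$ strictly decreasing. There is $\varepsilon_0=\varepsilon_0(p,G,D)>0$ such that, for $\varepsilon<\varepsilon_0$, the ML-II prior in $\Gamma_c$ is unique. Its level sets are $I(\rho_t,\xi_w(\rho_t))$ for $t<g(0)$, and are empty for larger $t$. Here $w$ is the unique solution in $(0,w_0)$ of
$$\int_0^\infty\big(|I(\rho,\xi_w(\rho))|-\omega_p\rho^p\big)\,(-dG(\rho))=\frac{\varepsilon}{1-\varepsilon}. \tag{3.11}$$
This prior is not constant on any set of positive measure.

*Proof.* The left side of (3.11) is continuous and strictly increasing in $w$, and it vanishes as $w\to0$. So $w$ exists for small $\varepsilon$. The stated sets are nested because $\xi_w$ is increasing, and (3.11) says that their total mass is one.

For any $\pi\in\Gamma_c$, (1.1) gives $m(\pi)-\lambda=\int_0^MJ(C_t)\,dt$. By Lemma 3.4, the stated sets maximize the integrand uniquely at every level. (For $t\ge g(0)$ use $\rho=0$, where the maximizer is a null set.) Finally, their volume is continuous in $t$, so there is no flat part. ||

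For $p=1$ the ML-II prior of BB has a flat part for every $\varepsilon$. Theorem 3.2 shows that this feature does not survive for $p\ge2$ without some restriction such as that in Theorem 3.1.

#### 3.4.2 Limiting Behavior

**Theorem 3.3.** Let $p\ge2$, let $f$ be the $\mathcal N_p(x,I)$ density, let $\pi_0$ be $\mathcal N_p(0,\tau^2I)$, and fix $\varepsilon$. As $D\to\infty$, for any ML-II priors in $\Gamma_c$,

(i) $\displaystyle\hat m\sim\frac{p\,\varepsilon}{\omega_{p-1}D\,(2\tau^2\log D)^{(p-1)/2}}$;

(ii) $\displaystyle\frac12\int|\hat\pi(\theta|x)-f(\theta)|\,d\theta\sim\frac1{\sqrt{2\tau^2\log D\,\log\log D}}$.

*Proof.* Here $\rho_t^2=2\tau^2\log(g(0)/t)$ and $r=\rho_T$. Put $b=b_T(x)=\omega_{p-1}Dr^{p-1}/p$. For $t\sim T$, direct calculation gives
$$\rho_t=r(1+O(r^{-2})),\qquad\int_0^tb_s(x)\,ds=tb\,(1+O(r^{-2})),\qquad N(t)=O(Tr^p).$$
By (3.4), $Tb\to\varepsilon$. Hence $r^2\sim2\tau^2\log D$ and $N(t)=O(r/D)$. Part (i) now follows from Theorem 3.1(iii).

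For (ii), let $Q(y)=P(\chi_{p-1}>y)$ and $e_D=2\Phi(-\sqrt D)$. With $\hat t$ and $C_t$ as in Theorem 3.1, put
$$q_t=1-F(C_t),\qquad\bar q=\frac1{\hat t}\int_0^{\hat t}q_t\,dt,\qquad q=\bar q+e_D,\qquad Y=Q^{-1}(q).$$
By Theorem 3.1(i), $q_t\to0$ uniformly in $t<\hat t$, and $\hat m=\hat t(1-\bar q)+O(e^{-D^2/8})$.

*An upper bound for $\hat m$.* For $t<\hat t$, let $\psi(z)$ be the radius of the section at $z$ of the Schwarz symmetral of $C_t$. It is concave on an interval containing $[0,D]$, and $\psi(0)\ge\rho_t$. Put
$$y_t=\psi(D-\sqrt D)\,\frac{D+\sqrt D}{D-\sqrt D}.$$
By concavity, $\psi\le y_t$ on $|z-D|\le\sqrt D$. Hence $q_t\ge Q(y_t)-e_D$. The symmetral also contains the frustum joining its sections at $0$ and $D-\sqrt D$, so
$$|C_t|\ge(1-3D^{-1/2})\,\frac{\omega_{p-1}D}{p}\,\big(\rho_t^{p-1}+\rho_t^{p-2}\,Q^{-1}(q_t+e_D)\big).$$
Now $\int_0^{\hat t}|C_t|\,dt=\varepsilon+N(\hat t)$ and $\rho_t\ge\rho_{\hat t}$. Since $Q^{-1}$ is convex near $0$, Jensen's inequality yields
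$$\hat m\le\frac\varepsilon b\cdot\frac{1-q}{1+Y/r}\,(1+O(r^{-2})). \tag{3.12}$$

*A lower bound for $\hat m$.* Put $q_*=(r\sqrt{2\log r})^{-1}$ and $y_*=Q^{-1}(q_*)$, so that $y_*\sim\sqrt{2\log r}$. For $t<t'$, where $t'\sim T$, use the convex hull of $K_t$ and the cylinder $\{|z-D|\le\sqrt D,\ y\le y_*\}$. For $t\ge t'$ use $K_t$.

The hull is covered by the cylinder $\{|z|\le\rho_t,\ y\le\rho_t\}$ and a frustum with radii $\rho_t,y_*$ and length at most $D+\sqrt D$. Its volume is therefore at most
$$2\omega_{p-1}\rho_t^p+(1+D^{-1/2})\,\frac{b_t(x)}{1-y_*/\rho_t}.$$
So we obtain a subprior for some $t'=(\varepsilon/b)(1-y_*/r)(1-O(r^{-2}))$, and
$$\hat m\ge\frac\varepsilon b\,(1-y_*/r)(1-q_*)(1-O(r^{-2})). \tag{3.13}$$

*Comparison.* Take logarithms in (3.12) and (3.13). This shows first that $Y=O(y_*)$, and then that
$$q+Y/r\le q_*+y_*/r+O(y_*^2/r^2). \tag{3.14}$$
Hence $Y\le y_*+o(1)$ and $q\le2y_*/r$. Together these give $Y\sim y_*$. Since $-(\log Q)'(y)\sim y$, it follows that
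$$\log(q/q_*)=-(1+o(1))\,y_*(Y-y_*).$$
Divide (3.14) by $q_*$ and use $rq_*y_*\to1$, to get
$$q/q_*-1-(1+o(1))\log(q/q_*)\le o(1).$$
This forces $q/q_*\to1$, and so $\bar q\sim q_*$.

Finally, let $W=\min(\hat\pi/\hat t,1)$, so that $\int Wf=1-\bar q$. The ML-II posterior is within $O(e^{-D^2/8}/T)$ of $Wf/(1-\bar q)$ in total variation. The distance from the latter to $f$ is
$$\int\Big(\frac W{1-\bar q}-1\Big)_+f,$$
which lies between $F(\{W=1\})\,\bar q/(1-\bar q)$ and $\bar q/(1-\bar q)$. By Theorem 3.1(i), $F(\{W=1\})\to1$. The distance is thus asymptotic to $q_*$, and $2\log r\sim\log\log D$ gives (ii). ||

The rate in (ii) does not depend on $\varepsilon$ or on $p\ge2$. It is far slower than on the line, where the errors in the posterior mean and variance given by BB are of order $1/D$, up to logarithmic factors.

## 4. Conclusions

The two extensions of the class of BB behave very differently.

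*I. Calculation.* For $\Gamma_s$ the ML-II problem reduces to one-dimensional maximizations and a single multiplier, for any positive integrable likelihood. For $\Gamma_c$, under the conditions of Theorem 3.1, the scalar equation (3.3) gives the height of the flat region, the maximized marginal density, and the prior itself, each to first order.

*II. Robustness.* For a normal likelihood and $p\ge2$, conflicting data make the ML-II posterior from $\Gamma_s$ degenerate. The one from $\Gamma_c$ approaches the flat prior posterior under the tail condition (3.1), though only at a logarithmic rate when $\pi_0$ is spherical normal.

*III. Open questions.* We have not determined the ML-II prior in $\Gamma_c$ between the regimes of Theorems 3.1 and 3.2. Nor does Theorem 3.1 give the sets $C_t\cap L$ in closed form.

## Appendix

**Proof of Lemma 3.4.** Let $K=B(0,\rho)$ and $L=\{f\ge\lambda\}=B(x,w)$, with $w<\min(D,1/2)$. Replacing $C$ by $\operatorname{conv}(K\cup(C\cap L))$ removes only points where $f<\lambda$. So a maximizer exists, by Blaschke's theorem.

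Let $C$ be a closed maximizer with $|C\setminus K|>0$. Then $C=\operatorname{conv}(K\cup(C\cap L))$, and by Schwarz symmetrization $C$ is a body of revolution. We work in a plane through the axis, with coordinates $(z,y)$ and $y$ now signed. Put
$$n_\beta=(\cos\beta,\sin\beta),\qquad l_\beta=(\sin\beta,-\cos\beta).$$

*Step 1: the shape of $C$.* Let $\alpha$ be the least angle such that the support function of $C$ equals $\rho$ at $n_\beta$ for all $\beta\in[\alpha,\pi]$. Then $\alpha>0$ because $C\ne K$, and $\alpha<\pi$ because $w<D$.

The support function of $C$ is the larger of $\rho$ and that of $C\cap L$. By minimality of $\alpha$, the tangent line to $K$ at $P=\rho n_\alpha$ therefore contains a point $P_1=P+s_1l_\alpha$ of $C\cap L$. Since $\langle P_1,n_\beta\rangle\le\rho$ for $\beta>\alpha$, we have $s_1\ge0$. Let $z_1$ be the first coordinate of $P_1$. Put
$$I_\alpha=\{\theta:\langle\theta,n_\beta\rangle\le\rho\text{ for }\alpha\le|\beta|\le\pi\}\supseteq C,$$
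$$C^*=\big(I_\alpha\cap\{z\le z_1\}\big)\cup\big(I_\alpha\cap L\cap\{z\ge z_1\}\big).$$
Both pieces of $C^*$ are convex and contain the whole section of $I_\alpha$ at $z_1$. Hence $C^*$ is convex. The first piece lies in $C$.

If $\theta\in K$ and $z\ge z_1$, then
$$\|\theta-x\|^2\le\|P_1\|^2+D^2-2Dz_1=\|P_1-x\|^2\le w^2.$$
So $C^*$ contains $K$ and $C\cap L$, and hence contains $C$. Since $C^*\setminus C\subseteq L$, maximality gives $C=C^*$.

Thus the boundary of $C$ follows the tangent line from $P$ to a point $P_2=P+Sl_\alpha$ of $L$. Either $P_2$ is on the axis, or it is the point where the line leaves $L$. Put
$$d=\rho-D\cos\alpha,\qquad k=(w^2-d^2)^{1/2},\qquad s_0=D\sin\alpha.$$
At the point $P+sl_\alpha$ we have $f/\lambda=\exp\{(k^2-(s-s_0)^2)/2\}$, and the line leaves $L$ at $s=s_0+k$. In either case $S>0$.

*Step 2: the segment is short.* The map $(\beta,s)\mapsto\rho n_\beta+sl_\beta$, $s>0$, parametrizes the exterior of $K$ with Jacobian $s$. Intersecting $C$ with $I_{\alpha'}$, for $\alpha'<\alpha$, removes from its upper half the points with $\alpha'<\beta\le\alpha$. This cannot increase $J$. Dividing by $\alpha-\alpha'$ and letting $\alpha'\uparrow\alpha$ gives
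$$\int_0^Ss\,y(s)^{p-2}\big(f(P+sl_\alpha)-\lambda\big)\,ds\ge0, \tag{A.1}$$
where $y(s)$ is the second coordinate of $P+sl_\alpha$.

The weight $s\,y(s)^{p-2}$ is a nonzero, nonnegative polynomial of degree at most $p-1$ on $[0,S]$. When normalized to a probability density it is at most $c_p/S$, for a constant $c_p$, by equivalence of norms on such polynomials. So it gives probability at least $1/2$ to $\{|s-s_0|\ge S/(4c_p)\}$. From (A.1),
$$\exp\{-S^2/(32c_p^2)\}\ge2e^{-k^2/2}-1\ge1-k^2\ge e^{-2k^2}.$$
Thus $S\le8c_pk$, and so $\|P-x\|\le(8c_p+1)w$. For small $w$ it follows that $\rho\ge D-(8c_p+1)w>0$ and $\cos\alpha\ge1/2$.

*Step 3: $P_2$ is on the axis.* Otherwise $S=D\sin\alpha+k$, and the second coordinate of $P_2$ is $d\sin\alpha-k\cos\alpha>0$. Then $k\le2w\sin\alpha$, and
$$D\sin\alpha\le S\le16c_pw\sin\alpha.$$
This is false for small $w$.

Consequently every maximizer is either $K$, or a set $I(\rho,\xi)$ with
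$$D-(8c_p+1)w\le\rho<\xi\le D+w.$$

*Step 4: the apex.* For $I(\rho,\xi)$ we have $\cos\alpha=\rho/\xi$ and $S^2=\xi^2-\rho^2$. By the parametrization in Step 2, the derivative of $J(I(\rho,\xi))$ in $\xi$ is a positive multiple of the integral in (A.1).

Substitute $s=(1-U)S$. The weight becomes proportional to $(1-U)U^{p-2}$, and the squared distance to $x$ becomes the bracketed expression in the definition of $\Psi$. So the derivative has the sign of $\Psi(\rho,\xi)-e^{-w^2/2}$.

For small $w$, $\Psi$ is strictly decreasing in $\xi$ on the range found in Step 3. The unique maximum is therefore at the root of (3.10) if $|\rho-D|<w$, and at $\xi=\rho$ otherwise. ||
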